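\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Efficient and Strategy-Proof Lotteries in Large Markets: The Asymptotic Relevance of Priorities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Che and Tercieux (2026) show that in a large balanced market with uniformly random preferences and priorities, half of all envy is justified under Top Trading Cycles (TTC), just as under Random Serial Dictatorship. They ask whether any Pareto efficient and strategy-proof mechanism does better. We show that some random mechanisms do, with efficiency required ex post and strategy-proofness in the sense of stochastic dominance. In their market, we keep the justified share of envy below one half by a constant, though a very small one. With $\lambda$ agents per object, TTC stays at one half, whereas the smallest large-market share among all efficient and strategy-proof mechanisms is asymptotic to $(\log 2)^2/(2\log\lambda)$ as $\lambda\to\infty$. The share can be driven to zero in balanced markets whose $n$ objects fall into commonly ranked tiers of equal and growing size $n^{o(1)}$, when reports respect the tiers.
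\end{abstract}

\section{Introduction}

An authority that assigns school seats or public housing usually has three aims. The assignment should be Pareto efficient, applicants should have no reason to misreport, and priorities should be respected. The last aim is violated whenever an agent has \emph{justified envy}: she prefers an object that went to someone with lower priority for it. The three aims cannot all be met exactly \citep{roth82,as03}. The standard way to secure the first two while giving weight to the third is Top Trading Cycles (TTC). In one-to-one markets, no efficient and strategy-proof deterministic mechanism improves on its justified envy in the sense of set inclusion \citep{acprt20}.

\citet{ct26} show that this advantage is asymptotically worthless. They draw the preferences of $n$ agents and the priorities of $n$ objects uniformly at random, and study the \emph{incidence ratio}, the share of envy that is justified. It equals $1/2$ under Random Serial Dictatorship (RSD), which never consults priorities, and it converges to $1/2$ under TTC. They suggest that efficiency and strategy-proofness may themselves be responsible, and they leave open whether some mechanism with both properties has significantly less justified envy than RSD.

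We show that the two properties do not force priorities to be irrelevant, and we determine how much room they leave when objects are scarce. Our mechanisms are random. Every matching they can produce is Pareto efficient, and truthful reporting gives each agent a lottery that stochastically dominates the lottery from any other report. Both properties hold exactly and at every profile. Only justified envy is evaluated on average over the random market. There are three results.

First, in the balanced market of Che and Tercieux, a \emph{coin mechanism} keeps the incidence ratio bounded below $1/2$ as $n\to\infty$ (Theorem~\ref{thm:coin}). In the limit it also beats TTC on their other two measures, the number of blocking pairs and the fraction of agents with justified envy, and it does not worsen the distribution of preference ranks. The margin we prove for the ratio is only $10^{-7}$, so this result is qualitative.

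Second, let there be $\lambda$ agents per object, and let $n\to\infty$. The ratio under TTC tends to $1/2$ for every $\lambda\ge1$. The smallest limiting ratio among all efficient and strategy-proof mechanisms is
\[
(1+o(1))\,\frac{(\log 2)^2}{2\log\lambda}\qquad\text{as }\lambda\to\infty
\]
(Theorem~\ref{thm:sharp}). An explicit \emph{ticket mechanism} attains this value. Thus TTC can have an arbitrarily large multiple of the justified envy that is necessary.

Third, a common component in preferences can take the place of excess demand. Suppose the objects of a balanced market fall into known tiers of size $m$, where $m\to\infty$ and $m=n^{o(1)}$, and agents only report their rankings within tiers. Then an efficient and strategy-proof mechanism has $o(n^2)$ blocking pairs in expectation, against about $n^2/4$ under TTC (Theorem~\ref{thm:tiers}).

The constructions rest on one observation. Strategy-proofness constrains each agent's own lottery, whereas ex post efficiency constrains which outcomes occur together. An agent can be steered past an object where her priority is poor, without any loss of efficiency, provided that in those same draws the object goes to someone who could have chosen before her. The designer may arrange this coincidence after reading the reports, as long as each agent's own lottery remains one that she cannot manipulate. The lower bound in Theorem~\ref{thm:sharp} uses a different idea. From one agent's viewpoint, any strategy-proof mechanism is a mixture of rules that scan her ranking from the top and become only more willing to stop. This reduces the bound to a stopping problem that can be solved exactly.

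Three lines of work are close to ours. The first compares mechanisms by justified envy. Besides the papers above, \citet{hamdan26} finds the serial dictatorship with the least expected justified envy. \citet{ok23} show that the rank-minimizing mechanism leaves fewer agents with justified envy than TTC, but it is manipulable. \citet{ct19} show that TTC is asymptotically unstable under tiered preferences, and design a mechanism whose efficiency, stability and incentive properties hold asymptotically. Theorem~\ref{thm:tiers} makes efficiency and incentives exact, but it needs many tiers, whereas their number of tiers is fixed.

The second line concerns equivalence with RSD. Symmetrizing any efficient, strategy-proof and non-bossy deterministic mechanism yields RSD \citep{as98,ps11,bade20}. Random mechanisms can depart from RSD while keeping its axioms \citep{erdil14,be25,bh26}. Those papers do not study justified envy in large markets.

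The third line chooses assignment probabilities first and their joint implementation second, following \citet{hz79}. \citet{ashlagishi14} use this freedom to keep neighbors together. The closest construction to our coin mechanism is that of \citet{cp26}. They pair two orders of the early dictators that leave different objects, and correlate the leftover object with its recipient. This improves agents' welfare over RSD when there is a surplus agent. Their mechanism reassigns one object and uses no priorities. We correlate a number of lotteries proportional to $n$, according to priorities, and need no surplus agent. The ticket mechanism also thins an event down to a prescribed probability, a device familiar from \citet{alaei14}.

Section~\ref{sec:example} gives an example and Section~\ref{sec:model} the model. Section~\ref{sec:mech} defines the two mechanisms, and Section~\ref{sec:main} states the main results. Section~\ref{sec:disc} treats correlated preferences and the limits of the analysis. The longer proofs are in the Appendix.

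\section{Example}\label{sec:example}

Agents 1 and 2 both rank object $a$ first, and their second choices are $x$ and $x'$. Agents 3 and 4 both rank $b$ first, and their second choices are $y$ and $y'$. A fair coin settles each conflict, and the loser takes her second choice. Hence one of $x,x'$ and one of $y,y'$ remain. Agent 5 chooses next. Her top three objects are $x,y,z$, in this order, and $z$ is available for sure. Her lottery depends on how the two coins are correlated:
\begin{center}
\begin{tabular}{lccc}
 & $x$ & $y$ & $z$\\ \hline
independent coins & $1/2$ & $1/4$ & $1/4$\\
exactly one of $x,y$ remains & $1/2$ & $1/2$ & $0$
\end{tabular}
\end{center}
Agents 1 to 4 are indifferent between the two rows. In both rows, every outcome is that of a serial dictatorship, and so is efficient.

Suppose we use the second row exactly when the priorities of agent 5 at $x$ and $y$ are good on average. She then receives $y$ more often when her priority there is good. The test is symmetric in $x$ and $y$, so she gains nothing by reversing them in her report. In a large random market, a positive fraction of agents can be put in her position.

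When agents far outnumber objects, we can steer them much further. Here is the heuristic behind the constant in Theorem~\ref{thm:sharp}. Let each agent pick a lottery ticket, worth a probability of about $1/\lambda$, for her favorite object among those where her priority is in the top fraction $\eps$. The median agent passes over $(\log2)/\eps$ objects. If winners are served in order of how many objects they passed, she can be served when those objects all lie in the first half. This has probability $2^{-(\log 2)/\eps}$, which must be at least $1/\lambda$. So $\eps$ can be as small as $(\log2)^2/\log\lambda$, and the average winner is at priority quantile $\eps/2$.

\section{Model}\label{sec:model}

There is a set $O$ of $n$ objects and a set of $N=\lfloor\lambda n\rfloor$ agents, where $\lambda\ge1$. Agent $i$ has a strict ranking $P_i$ of the objects and prefers any object to none. Object $o$ has a strict priority ranking $\succ_o$ of the agents. A \textbf{matching} gives each agent at most one object and each object to at most one agent. A \textbf{mechanism} maps each profile $(P,\succ)$ to a lottery over matchings. Logarithms are natural unless a base is shown.

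A mechanism is \textbf{efficient} if, at every profile, every matching in its support is Pareto efficient for the agents. It is \textbf{strategy-proof} if, at every profile and for every $k$, no agent can raise her probability of receiving one of her $k$ favorite objects by misreporting. This is the usual notion for random assignment \citep{bm01}. We use the following standard fact \citep{as98}.

\begin{fact}\label{fact}
A matching is Pareto efficient if and only if every object is assigned and the recipients can be ordered so that each envies only earlier recipients.
\end{fact}

$\square$ \textbf{RSD:} Agents are ordered uniformly at random, and each takes her favorite remaining object.

\medskip
$\square$ \textbf{TTC:} In each round, remaining agents point to their favorite remaining objects, and remaining objects point to their highest-priority remaining agents. Agents on cycles leave with the objects they point to. A cycle with one agent is \emph{short}.

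\medskip
In the \textbf{random market}, all preferences and priorities are independent and uniform. Let $\mathcal E$ be the expected number of pairs $(i,o)$ such that $i$ prefers $o$ to her assignment. Let $\mathcal J$ be the expected number of these pairs that are \emph{blocking}, meaning that $i$ has higher priority at $o$ than its recipient. The \textbf{incidence ratio} is $\rho=\mathcal J/\mathcal E$. Let $R_o$ be the priority rank of the recipient of $o$, with rank one best, and put $\bar R=\E[\sum_oR_o]/(nN)$.

It is convenient to replace ranks by \textbf{scores}. For each object $o$, draw $N$ independent $U[0,1]$ numbers and hand them out in increasing order along $\succ_o$. Call agent $i$'s number $u_{io}$, so that a low score means a high priority. A mechanism can perform this draw itself. In the random market the scores are iid uniform and independent of preferences.

Let $\bar u$ be the expected score of an object's recipient, averaged over objects. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of $k$ iid uniforms is at expected sup-distance $O(k^{-1/2})$ from the uniform one. Hence, uniformly over efficient mechanisms,
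\begin{equation}\label{eq:score}
\bar R=\bar u+O(N^{-1/2}).
\end{equation}
Unassigned agents envy every object. So object $o$ is in between $R_o-n$ and $R_o$ blocking pairs, and $(N-n)n\le\mathcal E\le Nn$. For $N>n$, every efficient mechanism therefore satisfies
\begin{equation}\label{eq:ratio}
\bar R-\frac nN\;\le\;\rho\;\le\;\frac{N}{N-n}\,\bar R .
\end{equation}

The benchmark is the following. The case $\lambda=1$ is Proposition 2 of \citet{ct26}, and the rest follows from their tools.

\begin{proposition}\label{prop:ttc}
For every fixed $\lambda\ge1$, RSD has $\rho=1/2$, and TTC has $\rho\to1/2$ as $n\to\infty$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ttc}. \end{proof}

\section{Two Correlated Lottery Mechanisms}\label{sec:mech}

Both mechanisms give agents fixed roles. Assigning the roles uniformly at random makes them anonymous and changes none of the results.

\subsection{The Coin Mechanism}

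Let $a=\lfloor n/5\rfloor$. Agents $1,\dots,a$ are \emph{early}, agents $a+1,\dots,n-a$ are \emph{middle}, and agents $n-a+1,\dots,n$ are \emph{late}. Any other agents are unassigned.

\medskip
$\square$ \textbf{Step 1.} Run RSD among the early agents, and treat the outcome as provisional. An early agent's \emph{reach} consists of her top two objects and all objects she weakly prefers to her provisional one. A \emph{coin} is a pair of early agents with the same first choice and different second choices, such that none of these three objects is in the reach of another early agent. The two second choices are its \emph{faces}.

Early agents who belong to no coin keep their objects. Provisionally unassigned objects that are not faces are \emph{free}. Within a coin, the provisional outcome is discarded and is decided later by a \emph{toss}. The winner of the toss receives the common first choice, the loser receives her second choice, and the other face becomes free. An object is \emph{live} if it is free or is a face of an untossed coin.

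\medskip
$\square$ \textbf{Step 2.} The middle agents move in order. Let $x_1,x_2,\dots$ be the live objects as ranked by the current agent $i$. If $x_1$ and $x_2$ are faces of different coins, we say that these coins \emph{meet}, and we proceed as follows.
\begin{itemize}
\item If $u_{ix_1}+u_{ix_2}\le1$, toss the two coins so that exactly one of $x_1,x_2$ becomes free, each with probability $1/2$.
\item Otherwise, toss them fairly and independently. If $x_3$ is a face of a third coin, toss it too, freeing $x_3$ exactly when both or neither of $x_1,x_2$ became free.
\end{itemize}
If there is no meeting and $x_1$ is a face, toss its coin fairly. In all cases, $i$ then takes her favorite free object.

\medskip
$\square$ \textbf{Step 3.} Toss the remaining coins fairly and independently. The late agents then choose free objects in order.

\medskip
At agent $i$'s turn, the number of free objects plus the number of untossed coins is $n-i+1$. So each middle and late agent receives an object.

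\begin{proposition}\label{prop:coin}
The coin mechanism is efficient and strategy-proof.
\end{proposition}
\begin{proof} See Appendix~\ref{app:coin}. \end{proof}

\subsection{The Ticket Mechanism}

This mechanism is defined for $\lambda$ above an absolute constant. It follows the heuristic of Section~\ref{sec:example}, with safeguards that keep it efficient at atypical profiles. Put
\[
\Lambda=\log\lambda,\qquad \eps=\frac{(\log2)^2}{\Lambda-\sqrt\Lambda},\qquad B=\lceil\Lambda^2\rceil,\qquad D=\lceil\Lambda^5\rceil,\qquad L=\lfloor\lambda/\Lambda^3\rfloor,
\]
\[
Q_d=\bigl\lceil L\eps(1-\eps)^d+L/D^2\bigr\rceil\quad(0\le d\le D),\qquad M=1+\sum_{d=0}^D(Q_d+1).
\]
For large $\lambda$ we have $L\le M\le(1+2/D)L$. There are then enough agents to designate $3Mn$ \emph{insurers}, $B$ batches of $Ln$ \emph{buyers}, and $n$ \emph{reserve agents}. The others are unassigned.

\medskip
$\square$ \textbf{Step 1: insurers.} Each object issues $8M$ insurer tickets. In order, each insurer takes a ticket for her favorite object that has one left. An object is \emph{insured} for batch 1 if it does not sell out and at least $2M$ of its ticket holders rank it first. The first $2M$ of these holders are its \emph{guarantors}.

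\medskip
$\square$ \textbf{Step 2: buyers.} The batches are processed in order. Each batch has its own tickets and starts with all objects \emph{open}. In order, each buyer $i$ takes a ticket for her favorite object in the menu
\[
\{o\text{ open}:\ u_{io}\le\eps\ \text{ or }\ o\text{ is not insured for this batch}\}.
\]
She takes no ticket if the menu is empty. If she chooses $o$, let $S_i$ be the set of all objects she ranks above $o$, and call $d=|S_i|$ the \emph{depth} of her ticket. The ticket is \emph{light} if, within this batch,
\begin{enumerate}
\item[(i)] $d\le D$;
\item[(ii)] all objects in $S_i\cup\{o\}$ are insured;
\item[(iii)] $o$ has fewer than $Q_d$ earlier light tickets of depth $d$;
\item[(iv)] $S_i\cap S_j=\emptyset$ for every earlier holder $j$ of a light ticket for $o$.
\end{enumerate}
Otherwise the ticket is \emph{heavy}, and it closes every insured object in $S_i\cup\{o\}$. These objects still count as insured for the current batch. An uninsured object closes when it has sold $M$ tickets. An insured object sells at most one heavy ticket, and so fewer than $M$ in all. It is insured for the next batch if and only if it ends this batch open and has sold at least $(1-1/B)M$ tickets.

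\medskip
$\square$ \textbf{Step 3: the draw.} Select each batch with probability $1/(B+8)$, and the insurers with probability $8/(B+8)$.

\emph{Suppose a batch is selected.} An uninsured object goes to each of its ticket holders in that batch with probability $1/M$, and is otherwise left over. Each insured object $o$ draws an independent \emph{level} $T_o$, with
\[
\Pr\{T_o=d\}=\frac{Q_d+1}{M}\quad(0\le d\le D),\qquad \Pr\{T_o=\infty\}=\frac1M .
\]
If $T_o=\infty$, the heavy ticket for $o$ wins, if there is one. If $T_o=d\le D$, consider the $k$ light tickets of depth $d$ for $o$. Call $i$'s ticket \emph{ready} if $T_b<d$ for all $b\in S_i$. This has probability $\pi_d=\Pr\{T_o<d\}^d$, where $\pi_0=1$. If some ticket is ready, pick a ready ticket uniformly and let it win with probability
\begin{equation}\label{eq:thin}
\frac{k}{(Q_d+1)\bigl(1-(1-\pi_d)^k\bigr)} .
\end{equation}
An insured object with no winning ticket goes to a uniformly chosen guarantor.

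\emph{Suppose the insurers are selected.} Each object draws at most one of its insurer tickets, each with probability $1/(8M)$, and goes to the holder. However, a guarantor of $o$ who is drawn is denied it with probability $z_o/(2M)$. Here $z_o$ is the sum, over the batches for which $o$ is insured, of $M$ minus the number of tickets that $o$ sold.

\medskip
$\square$ \textbf{Step 4.} The reserve agents choose leftover objects in order.

\begin{proposition}\label{prop:ticket}
For all sufficiently large $\lambda$ and all $n$, the ticket mechanism is well defined, efficient and strategy-proof. This holds for every fixed array of scores.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ticket}. \end{proof}

\section{The Asymptotic Relevance of Priorities}\label{sec:main}

We begin with the question as Che and Tercieux posed it. For $\lambda=1$, they show that RSD and TTC both have $\mathcal J\sim\frac12n\log n$, and that under both the expected fraction of agents with justified envy tends to $2\log2-1$.

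\begin{theorem}[Relevance]\label{thm:coin}
Let $c=10^{-7}$, and consider the coin mechanism in the random market.
\begin{enumerate}
\item[(a)] For every fixed $\lambda\ge1$ and all large $n$, both $\rho$ and $\bar R$ are at most $1/2-c$.
\item[(b)] For $\lambda=1$ and all large $n$, the expected number of blocking pairs is at most $1-2c$ times its value under RSD or under TTC.
\item[(c)] For $\lambda=1$, the expected fraction of agents with justified envy has limit superior strictly below $2\log2-1$.
\item[(d)] For all $\lambda$, $n$ and $k$, the expected number of agents who receive one of their top $k$ objects is at least as large as under RSD.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:thmcoin}. \end{proof}

We next find the best that any mechanism can do when $\lambda$ is large. Three lemmas, proved in Appendix~\ref{app:sharp}, supply the answer. The first evaluates the ticket mechanism.

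\begin{lemma}\label{lem:upper}
For large $\lambda$, the ticket mechanism has $\limsup_{n\to\infty}\bar u\le\eps/2+O(\Lambda^{-2})$.
\end{lemma}

Let $W_r$ be the expected number of agents who receive an object outside their top $r$. Efficiency bounds $W_r$ from above, and strategy-proofness makes good priority ranks impossible unless $W_r$ is large.

\begin{lemma}\label{lem:eff}
Fix $\delta>0$ and a sufficiently large $\lambda$, and let $r=\lceil\log_2\lambda+\sqrt\Lambda\,\rceil$. Every efficient mechanism has $W_r\le(1/2+\delta)n+2$.
\end{lemma}

\begin{lemma}\label{lem:sp}
Fix $\lambda\ge1$ and an integer $r\ge2$. Every efficient and strategy-proof mechanism satisfies
\[
r\bar u+\frac{W_r}{n}\;\ge\;v_r-O(n^{-1/2}),\qquad\text{where }\ v_r=\min_{0\le h\le1}\Bigl\{\frac{rh}2+(1-h)^r\Bigr\}.
\]
The implied constant depends only on $\lambda$ and $r$.
\end{lemma}

Let $\rho^*(\lambda,n)$ be the infimum of $\rho$ in the random market over all efficient and strategy-proof mechanisms.

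\begin{theorem}[Optimal incidence ratio]\label{thm:sharp}
As $\lambda\to\infty$, both $\liminf_{n}\rho^*(\lambda,n)$ and $\limsup_{n}\rho^*(\lambda,n)$ equal
\[
(1+o(1))\,\frac{(\log2)^2}{2\log\lambda}.
\]
The same holds for the infimum of $\bar R$. The ticket mechanism attains both asymptotic values.
\end{theorem}

\begin{proof}
By \eqref{eq:score} and \eqref{eq:ratio}, it suffices to prove the statement for $\bar u$. Proposition~\ref{prop:ticket} and Lemma~\ref{lem:upper} give the upper bound. Lemmas~\ref{lem:eff} and~\ref{lem:sp} give $\liminf_n\bar u\ge(v_r-1/2-\delta)/r$ for every sequence of efficient and strategy-proof mechanisms. As $\lambda\to\infty$, we have $r\sim\log\lambda/\log2$. Substituting $h=\theta/r$ shows that
\[
v_r\longrightarrow\min_{\theta\ge0}\{\theta/2+e^{-\theta}\}=\frac{1+\log2}{2}.
\]
Since $\delta$ is arbitrary, the lower bound follows.
\end{proof}

\section{Discussion}\label{sec:disc}

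\subsection{Correlated Preferences}

When agents agree about quality, good objects are scarce even in a balanced market. In the \textbf{tiered market}, there are $n$ agents and $n$ objects, and the objects are divided into $n/m$ known tiers of size $m$. All agents rank the tiers in the same order, and they may only report rankings that respect it. Rankings within tiers, and all priorities, are independent and uniform.

\begin{theorem}[Vanishing justified envy]\label{thm:tiers}
Consider tiered markets with $m\to\infty$ and $\log m/\log n\to0$. Under RSD and TTC, $\rho\to1/2$ and $\mathcal J\sim n^2/4$. There are mechanisms, efficient and strategy-proof on the tiered domain, with $\rho\to0$ and $\mathcal J=o(n^2)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:tiers}. \end{proof}

One would like to run the ticket mechanism on each tier in turn. But an agent's report in one tier affects who else loses there, and hence whom she faces later. The proof removes this effect by arranging that her later competitors come from parts of the market that her reports have never influenced.

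\subsection{The Cost of Strategy-Proofness}

Efficiency alone permits much faster decay than Theorem~\ref{thm:sharp}. The Boston mechanism is efficient for the reported preferences, and it gives each object that is ranked first by some agents to the best-scoring one among them. The number $k$ of such agents is binomial with parameters $N$ and $1/n$. Under truthful reports, therefore, $\bar u\le\E[1/(k+1)]\le1/\lambda$. Requiring strategy-proofness raises the optimal ratio from $O(1/\lambda)$ to order $1/\log\lambda$.

Agents also pay a price in preference ranks. A typical winning buyer in the ticket mechanism has a preference rank of order $\log\lambda$, although this does not grow with $n$. Lemma~\ref{lem:sp} shows that a loss of this order is unavoidable at the optimum: apply it with $r$ a small multiple of $\log\lambda$.

\subsection{The Role of Lotteries}

Truthful reporting is optimal in our mechanisms for every agent who respects stochastic dominance, whatever she knows about the other reports. We do not claim that it would remain optimal if she knew the random draws in advance, and our constructions say nothing about deterministic mechanisms. The lower bound in Theorem~\ref{thm:sharp} does apply to those narrower classes.

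\section{Conclusion}

The irrelevance of priorities under TTC is not a consequence of ex post efficiency and strategy-proofness. Correlated lotteries break it in the uniform balanced market. They remove almost all justified envy when objects are very scarce, or are divided into many commonly ranked tiers.

Two quantitative questions remain. We have not determined the optimal ratio in the uniform balanced market, and we have no reason to think that the margin in Theorem~\ref{thm:coin} is close to the truth. The parameters of the ticket mechanism were chosen for the limit and require a very large $\lambda$. How much can be gained at the levels of excess demand seen in practice is open.

\section*{Appendix}
\appendix
\numberwithin{lemma}{section}

\section{Proof of Proposition~\ref{prop:ttc}}\label{app:ttc}

Under RSD the matching is independent of priorities, so $\rho=1/2$. For TTC with $\lambda>1$ we use two results of \citet{ct26}, both valid in unbalanced markets.
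\begin{itemize}
\item The numbers of remaining agents and objects form a Markov chain. A round that starts with $s$ agents and $b$ objects assigns $\sum_{j\ge1}(s)_j(b)_j/(sb)^j$ objects in expectation, where $(x)_j$ is the falling factorial (their Theorem 1 and Section OA.2).
\item The expected number of short cycles is at most twice the expected number of rounds (their Proposition C.1 and the proof of their Lemma 1).
\end{itemize}
If $s\ge b$, each term with $j\le\sqrt b$ is at least $1/4$, so the sum is at least $\sqrt b/8$. Hence $\sqrt b$ falls by at least $1/16$ per round in expectation. There are thus at most $16\sqrt n$ rounds and $32\sqrt n$ short cycles in expectation.

We also use their exchange argument. Suppose $i$ envies the recipient $k$ of an object $o$ whose cycle is not short. The agent to whom $o$ points when it is assigned is neither $i$ nor $k$, and has higher priority than both. Exchanging $i$ and $k$ in $\succ_o$ therefore leaves the run of TTC unchanged, and reverses whether the envy is justified. So exactly half of such envy is justified in expectation, and $|\mathcal J-\mathcal E/2|\le16N\sqrt n$. Since $\mathcal E\ge(N-n)n$, we get $\rho\to1/2$. \qed

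\section{Proof of Proposition~\ref{prop:coin}}\label{app:coin}

Fix the scores. The three objects of a coin are the union of its members' reaches. Hence different coins have disjoint members and disjoint objects.

Exchange the two members of a coin in the order of Step 1. By induction along the order, the available objects outside the coin's three objects are unchanged at every position, and every other early agent makes the same choice. The two members exchange the roles of winner and loser. All reaches are unchanged, and so is the set of coins. The orders thus split into classes. A class with $Z$ coins contains $2^Z$ orders, one for each way of resolving the coins.

\emph{Efficiency.} However the coins fall, the early agents receive the outcome of a serial dictatorship. A middle or late agent prefers to her own object only objects that go to earlier agents. Fact~\ref{fact} applies.

\emph{Early agents.} Each coin is fair conditional on the history before the turn at which it is tossed. This includes the third coin in Step 2. Conditional on the class, an early agent's object depends only on her own coin, if any. So at every profile her lottery is the one she gets from RSD among the early agents, which is strategy-proof.

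\emph{Middle agents.} Fix the state at agent $i$'s turn, which does not depend on her report. Any report gives her one of the lotteries $(1)$, $(\frac12,\frac12)$ or $(\frac12,\frac14,\frac14)$ over her top reported live objects. The first occurs only if the top object is free. The last occurs exactly when the top two are faces of different coins with scores summing to more than one.

Let $U$ be a top segment of her true ranking. If she is truthful, she receives an object in $U$ with probability one, except in three cases:
\begin{itemize}
\item $U$ contains no live object, and the probability is $0$;
\item the only live object in $U$ is a face, and the probability is $1/2$;
\item the live objects in $U$ are two faces of different coins with scores summing to more than one, and the probability is $3/4$.
\end{itemize}
By the list of possible lotteries, no report does better in any of these cases.

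\emph{Late agents} choose from a set that they cannot influence. \qed

\section{Proof of Theorem~\ref{thm:coin}}\label{app:thmcoin}

\subsection{The Gain in Scores}

Let $Z$ be the number of coins. Fix two early agents and run Step 1 without them. The reaches of the others cover at most $2a$ objects, since every such object is assigned or is someone's second choice. Suppose the two agents have the same first choice and different second choices, all outside this set. Then they form a coin when they are put back. Hence
\[
\E Z\ge\binom a2\frac{(n-2a)(n-2a-1)(n-2a-2)}{n^2(n-1)^2}=(0.00432-o(1))\,n .
\]

Condition on Step 1 and fix two coins. Consider a middle turn at which both are untossed and $\ell\le n$ objects are live. They meet with probability $8/(\ell(\ell-1))$. At least one of them is tossed with probability between $4/\ell$ and $12/\ell$. The first probability is thus at least $2/(3n)$ times the second. Summing over the middle turns, of which there are at least $3n/5$, the two coins meet with probability at least
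\[
\frac2{3n}\bigl(1-e^{-12/5}\bigr)\ge\frac{0.6}{n}.
\]
So the expected number of meetings is at least $0.3\,\E[Z(Z-1)]/n$. By Jensen's inequality, this exceeds $5.5\cdot10^{-6}n$ for large $n$.

An agent who has no meeting receives an object independently of her own scores, so her expected score there is $1/2$. Whether she has a meeting, and at which objects, is also independent of her scores. At a meeting, write $u_j=u_{ix_j}$ and $\chi=\mathbf 1\{u_1+u_2\le1\}$. Her expected score is
\[
\E\Bigl[\frac{u_1}2+\frac{1+\chi}4u_2+\frac{1-\chi}4u_3\Bigr]=\frac12+\frac14\Bigl(\frac16-\frac14\Bigr)=\frac12-\frac1{48}.
\]
Let $G$ be the expected number of meetings divided by $48$. Then
\begin{equation}\label{eq:G}
\bar u=\frac12-\frac Gn,\qquad\text{and}\qquad G\ge1.1\,cn\ \text{ for large }n .
\end{equation}
With \eqref{eq:score}, this proves the claim about $\bar R$.

\subsection{Parts (a), (b) and (d)}

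For agent $i\le n$, write $f=n-i+1$. If she is a middle or late agent, define her \emph{benchmark} as follows: all untossed coins are tossed independently just before her turn, and she takes the best of the $f$ free objects. For a late agent this is what actually happens. In the three exceptional cases of Appendix~\ref{app:coin}, the benchmark also gives probabilities $0$, $1/2$ and $3/4$. So, for every state, ranking and scores, her actual lottery stochastically dominates her benchmark.

The benchmark's free set is independent of her ranking. Her benchmark rank is therefore distributed as that of the $i$th dictator in RSD, and she envies each nonfree object with probability $1/(f+1)$. The early agents together have the rank distribution of the first $a$ dictators. This proves (d).

It also shows that early and middle agents contribute at most $\sum_{f>a}(n-f)/(f+1)=O(n)$ to $\mathcal E$. A late agent contributes $(n-f)/(f+1)$. Her envy of an object is justified with probability equal to its holder's score, and the expected scores of the earlier holders sum to $(n-f)/2-G$. For $\lambda=1$, summing over $f\le a$ gives
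\[
\mathcal E=n\log n+O(n),\qquad \mathcal J=\Bigl(\frac n2-G\Bigr)\log n+O(n).
\]
By \eqref{eq:G}, this proves (b), and (a) for $\lambda=1$.

For $\lambda>1$, the unassigned agents contribute $(N-n)n$ to $\mathcal E$. Their scores are never used, so they contribute $(N-n)n\bar u$ to $\mathcal J$. The assigned agents contribute $O(n\log n)$ to each. Hence $\rho=\bar u+o(1)$, which completes (a).

\subsection{Part (c)}

The mechanism ignores the scores of early agents. In studying a middle or late agent $i$, we may therefore replace the score of an early recipient of $o$ by an auxiliary uniform variable $w_o$, independent of everything else. If $o$ was taken before $i$'s turn by an agent who is not early, let $w_o$ instead be that agent's score.

Let $X$ be the set of objects that are not free when $i$'s turn begins and have $u_{io}<w_o$. This set is determined before her tosses. She has no justified envy exactly when she ranks no object of $X$ strictly above her assignment. By stochastic dominance, this is at least as likely as under her benchmark.

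Let $X'$ consist of the objects of $X$ that are still not free after the benchmark tosses. Under the benchmark, the probability in question is $\E[f/(f+|X'|)]$, which is at least $f/(f+\E|X'|)$ by Jensen's inequality. Moreover $\E|X'|$ is the sum of the expected scores of the agents before $i$. This is at most $(n-f)/2$, and it equals $(n-f)/2-G$ if $i$ is late.

An early agent envies only early agents. If she gets her $k$th choice, she has no justified envy with probability $2^{1-k}$. So the expected number of early agents without justified envy is the same as for the first $a$ dictators of RSD, and the same Jensen bound applies to those dictators. Altogether, the expected fraction of agents without justified envy is at least
\[
\frac1n\sum_{f=1}^n\frac{2f}{n+f-2G\,\mathbf 1\{f\le a\}} .
\]
By \eqref{eq:G}, its limit inferior strictly exceeds $\int_0^1\frac{2s}{1+s}\,ds=2-2\log2$. \qed

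\section{Proof of Proposition~\ref{prop:ticket}}\label{app:ticket}

\emph{The probabilities are at most one.} Consider the batches for which $o$ is insured. Each except the last adds at most $M/B$ to $z_o$, and the last adds at most $M$. So $z_o\le2M$.

For \eqref{eq:thin}, we use the inequality
\begin{equation}\label{eq:loglog}
\log v\,\log(1-v)\le(\log2)^2\qquad(0<v<1).
\end{equation}
The left side is symmetric about $1/2$. Its derivative has the sign of $(1-v)\log(1-v)-v\log v$, which is concave on $[0,1/2]$ and vanishes at both ends. This proves \eqref{eq:loglog}.

For $1\le d\le D$, we have $\Pr\{T_o<d\}\ge(L/M)(1-e^{-\eps d})$ and $(L/M)^d\ge e^{-2}$. Applying \eqref{eq:loglog} with $v=e^{-\eps d}$ gives
\[
\pi_d\ge e^{-2}(1-e^{-\eps d})^d\ge\exp\Bigl(-2-\frac{(\log2)^2}{\eps}\Bigr)=\frac{e^{\sqrt\Lambda-2}}{\lambda}.
\]
Since $Q_d\ge L/D^2$, for large $\lambda$ we get $Q_d\pi_d\ge\Lambda\ge\log(Q_d+1)$. Thus $(1-\pi_d)^{Q_d}\le1/(Q_d+1)$, which is also true for $d=0$. By concavity in $k$, for $1\le k\le Q_d$,
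\[
1-(1-\pi_d)^k\ge\frac k{Q_d}\bigl(1-(1-\pi_d)^{Q_d}\bigr)\ge\frac{k}{Q_d+1}.
\]
So \eqref{eq:thin} is at most one.

\medskip
\emph{Strategy-proofness.} We claim that, at every profile, each ticket holder receives the object on her ticket with probability exactly $\omega=1/((B+8)M)$, and otherwise receives nothing.

Suppose a buyer's batch is selected. A heavy ticket wins with probability $1/M$ by construction. By (iv), the light tickets of depth $d$ for $o$ are ready independently of each other and of $T_o$, each with probability $\pi_d$. By symmetry and \eqref{eq:thin}, each wins with probability $1/M$. The claim is immediate for insurers who are not guarantors. A guarantor of $o$ receives $o$ with probability
\[
\frac1{B+8}\cdot\frac{z_o}{M}\cdot\frac1{2M}+\frac8{B+8}\cdot\frac1{8M}\Bigl(1-\frac{z_o}{2M}\Bigr)=\omega .
\]

Each insurer and buyer thus gets a fixed chance of her reported favorite in a menu that she cannot influence. Each reserve agent also chooses from a set that she cannot influence. So the mechanism is strategy-proof. Note also that no agent's report affects her probability of being assigned.

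\medskip
\emph{Efficiency.} We apply Fact~\ref{fact}, placing the reserve agents last. They take all leftover objects.

Suppose the insurers are selected. A winner prefers to her object only objects that sold out before her turn. These have no guarantors, so they go to earlier insurers.

Suppose a batch is selected. List first the guarantors who receive objects, then the light winners by increasing depth, and then the heavy winners in order of purchase. Guarantors get their first choices. A light winner of depth $d$ prefers only insured objects of level below $d$. These go to guarantors or to light winners of smaller depth.

Finally, let $b$ be an object that a heavy winner $i$ prefers to her own. If $b$ is insured, it was closed by $i$'s ticket at the latest. So it goes to a guarantor, a light winner or an earlier heavy winner. If $b$ is uninsured, it was absent from her menu because it had already sold $M$ tickets, all heavy. One of them wins. \qed

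\section{Proofs of Lemmas~\ref{lem:upper}--\ref{lem:sp}}\label{app:sharp}

\subsection{Proof of Lemma~\ref{lem:upper}}

Throughout, $\lambda$ is large and fixed, $n\to\infty$, and $\kappa$ denotes a positive absolute constant that may change from line to line. Call an object \emph{bad} if it is uninsured or closed in the current batch, and \emph{good} otherwise. The set of bad objects only grows, within and across batches. A buyer's turn is \emph{regular} if at most $n/\lambda$ objects are bad when it begins. We first show that all turns are regular with probability at least $1-1/\lambda-o(1)$.

Condition on the history before a regular turn. The buyer's ranking and scores are independent of this history. Objects enter her menu independently, and good ones do so with probability $\eps$. The average over objects of the probability of being off the menu is thus at most $1-\eps/2$. Her top $d$ objects form a uniformly random set, so Maclaurin's inequality for elementary symmetric means gives
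\begin{equation}\label{eq:tail}
\Pr\{\text{she takes a ticket of depth at least }d\}\le e^{-\eps d/2}.
\end{equation}
Now fix a good object $o$ and $d\le D$. She ranks $o$ in position $d+1$ with probability $1/n$. Given this, some object above it is bad with probability at most $2D/\lambda$. Hence
\begin{equation}\label{eq:local}
\bigl|\,n\Pr\{\text{she takes a ticket for $o$ of depth }d\}-\eps(1-\eps)^d\,\bigr|\le2D/\lambda .
\end{equation}

For the purpose of counting, freeze the set of bad objects as soon as its size exceeds $n/\lambda$. Let $Y_\beta$ be its size at the start of batch $\beta$, and $Y_{B+1}$ its final size. Below we compare sums of indicators with binomial variables, using bounds on their conditional probabilities. When a bound stops applying, because the object turns bad or the set is frozen, we continue the sum with independent indicators.

In Step 1, at most $3n/8$ objects sell out, so each insurer picks a given object with probability at most $8/(5n)$. The object's sales are dominated by a binomial variable with mean $4.8M$. The number of insurers who rank it first is binomial with mean $3M$, and all of them get its tickets if it does not sell out. Chernoff bounds give $\E Y_1\le ne^{-\kappa M}$.

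In batch $\beta$, objects turn bad in five ways. We classify each heavy ticket by the first condition it violates. Unless it violates (i), it closes at most $D+1$ objects.
\begin{enumerate}
\item \emph{Violations of (i).} By \eqref{eq:tail}, they close at most $Ln\sum_{d>D}(d+1)e^{-\eps d/2}\le ne^{-\kappa\Lambda^4}$ objects in expectation.

\item \emph{Violations of (ii).} The buyer must have an uninsured object among her top $D+1$. The expected number of such tickets is at most $L(D+1)\E Y_\beta$.

\item \emph{Violations of (iii).} There is at most one such ticket per object. It requires the object, while good, to attract more than $Q_d$ tickets of some depth $d\le D$. By \eqref{eq:local}, this count is dominated by a binomial variable with mean at most $Q_d-L/(2D^2)$. So the expected number of such tickets is at most $n(D+1)e^{-\kappa L/D^4}$.

\item \emph{Violations of (iv).} There are at most $nMD$ pairs $(o,b)$ with $b\in S_j$ for an earlier holder $j$ of a light ticket for $o$. The buyer's top $D+1$ objects contain such a pair with probability at most $MD(D+1)^2/(n-1)$. The expected number of such tickets is therefore bounded as $n\to\infty$.

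\item \emph{Low sales.} By \eqref{eq:local}, a good object is chosen at each regular turn with probability at least $(1-1/D)/n$. Also $(1-1/B)M\le(1-1/D)L-L/(2B)$. So an object stays good through a batch of regular turns, and then loses its insurance, with probability at most $e^{-\kappa L/B^2}$.
\end{enumerate}
Put $y_\beta=\limsup_n\E Y_\beta/n$. Since $1+L(D+1)^2\le\lambda^2$, we have shown that
\[
y_1\le e^{-\kappa\Lambda^4},\qquad y_{\beta+1}\le\lambda^2y_\beta+e^{-\kappa\Lambda^4}.
\]
As $\lambda^{2B}=e^{O(\Lambda^3)}$, it follows that $y_{B+1}\le(B+1)\lambda^{2B}e^{-\kappa\Lambda^4}\le\lambda^{-2}$. Markov's inequality now gives the claim about regular turns.

Consider the event that a given buyer's turn is regular, her top $D+1$ objects are good, and she takes a ticket for one of them. Its probability is at least
\[
1-\frac{D+2}{\lambda}-(1-\eps)^{D+1}-o(1),
\]
which exceeds $1-1/D$ for large $n$. On this event, her score at the chosen object is uniform on $[0,\eps]$. Each of the $BLn$ buyers who holds a ticket wins with probability $\omega$, whatever the reports and scores. Summing one minus the score over winning buyers gives
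\[
1-\bar u\;\ge\;\frac{BL}{(B+8)M}\Bigl(1-\frac1D\Bigr)\Bigl(1-\frac\eps2\Bigr)\;=\;1-\frac\eps2-O(\Lambda^{-2}).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:eff}}

We may assume $r<n$. Fix a set $S$ of $\lfloor n/2\rfloor$ objects. Each agent independently has her top $r$ objects in $S$ with probability at most $2^{-r}$. Let $k=\lceil\delta n\rceil$. The probability that some set $S$ has $k$ such agents is at most
\[
2^n\binom Nk2^{-rk}\le2^n\bigl(e\,2^{-\sqrt\Lambda}/\delta\bigr)^k\le2^{-n}
\]
when $\lambda$ is large.

Outside this event, take any efficient matching and order its recipients as in Fact~\ref{fact}. Let $S$ be the objects of the first $\lfloor n/2\rfloor$ recipients. If one of them is assigned outside her top $r$, then her top $r$ objects lie in $S$. So fewer than $\delta n$ of them are. Hence $W_r\le\lceil n/2\rceil+\delta n+n2^{-n}$. \qed

\subsection{Proof of Lemma~\ref{lem:sp}}

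We first solve the stopping problem. Among nondecreasing hazard rates, a constant one is optimal.

\begin{lemma}\label{lem:stop}
Let $r\ge2$ be an integer, and let $\tau\ge1$ be an almost surely finite stopping time for a filtration $(\mathcal F_t)$. Let $h_1\le h_2\le\cdots$ take values in $[0,1]$, with $h_t$ being $\mathcal F_{t-1}$-measurable. Suppose that $\Pr\{\tau=t\mid\mathcal F_{t-1}\}=h_t$ on $\{\tau\ge t\}$. Then
\[
\E\bigl[rh_\tau/2+\mathbf 1\{\tau>r\}\bigr]\ge v_r .
\]
\end{lemma}

\begin{proof}
For $0\le j\le r$, define the convex function $g_j(h)=rh/2+(1-h)^j$, with $g_0(h)=rh/2+1$. Let $V_j(h)=\min_{h\le x\le1}g_j(x)$, which is nondecreasing in $h$. Observe that $rh^2/2+(1-h)g_j(h)=g_{j+1}(h)$. We claim that
\begin{equation}\label{eq:bellman}
rh^2/2+(1-h)V_j(h)\ge V_{j+1}(h)\qquad(0\le j\le r-1).
\end{equation}
Let $x^*$ be the least minimizer of $g_j$ on $[0,1]$. If $h\ge x^*$, then $V_j(h)=g_j(h)$, and \eqref{eq:bellman} follows from the observation.

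Suppose $h<x^*$. Then $j\ge2$, since $g_0$ and $g_1$ are nondecreasing. We have
\[
g_j'\Bigl(\frac1{j+1}\Bigr)=\frac r2-\frac{j+1}{(1+1/j)^j}\ge\frac{r-j-1}2\ge0,
\]
so $0<x^*\le1/(j+1)$. The first-order condition gives $rx^*/2=jx^*(1-x^*)^{j-1}\le(1-x^*)^j$, that is, $rx^*\le g_j(x^*)$. Hence $x\mapsto rx^2/2+(1-x)g_j(x^*)$ is nonincreasing on $[0,x^*]$. Its value at $h$ is the left side of \eqref{eq:bellman}. Its value at $x^*$ is $g_{j+1}(x^*)\ge V_{j+1}(h)$. This proves \eqref{eq:bellman}.

Let $C=rh_\tau/2+\mathbf 1\{\tau>r\}$. We show by backward induction that $\E[C\mid\mathcal F_{t-1}]\ge V_{r+1-t}(h_t)$ on $\{\tau\ge t\}$. For $t=r+1$ this holds because $h_\tau\ge h_{r+1}$. For $t\le r$, the induction hypothesis and $h_{t+1}\ge h_t$ bound the conditional expectation below by $rh_t^2/2+(1-h_t)V_{r-t}(h_t)$, and \eqref{eq:bellman} applies. Taking $t=1$ proves the lemma.
\end{proof}

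Now fix an agent $i$, the other agents' rankings, and all scores, which also fixes the priorities. For $S\subseteq O$, let $q(S)$ be the largest probability of receiving an object in $S$ that $i$ can obtain by any report. Then $q$ is nondecreasing and $q(\emptyset)=0$. By strategy-proofness, every ranking whose top segment is $S$ attains $q(S)$. So if $S_k$ is her set of top $k$ objects, she receives her $k$th choice with probability $q(S_k)-q(S_{k-1})$.

Her lottery can therefore be generated as follows. Draw $\xi$ uniformly from $(0,1]$. If $\xi>q(O)$, she is unassigned. Otherwise she receives her $k$th choice, for the least $k$ with $q(S_k)\ge\xi$.

Fix $\xi\le q(O)$. Generate her uniform ranking by drawing objects $o_1,o_2,\dots$ independently and uniformly, and deleting repetitions. Let $\tau$ be the first $t$ with $q(\{o_1,\dots,o_t\})\ge\xi$. She receives $o_\tau$. Put
\[
A_t=\{o\in O:\ q(\{o_1,\dots,o_{t-1},o\})\ge\xi\},\qquad h_t=|A_t|/n .
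\]
The sets $A_t$ increase with $t$, so Lemma~\ref{lem:stop} applies.

Given $\tau=t$ and the earlier draws, $o_\tau$ is uniform on $A_t$. Let $\Delta_i$ be the sup-distance between the empirical distribution function of her $n$ scores and the uniform one. Her $j$th smallest score is at least $j/n-\Delta_i$, so her average score on $A_t$ is at least $h_t/2-\Delta_i$. Also, if $\tau>r$ and the first $r$ draws are distinct, then $o_\tau$ is outside her top $r$. The draws fail to be distinct with probability at most $r^2/n$. Therefore
\[
\E\bigl[r\,u_{io_\tau}+\mathbf 1\{o_\tau\text{ is outside her top }r\}\bigr]\ge v_r-r\Delta_i-r^2/n .
\]

Integrate over $\xi\in(0,q(O)]$, average over what was fixed, and sum over agents. The numbers $q(O)$ are the agents' probabilities of being assigned, and by efficiency they sum to $n$ at every profile. Since $\E\Delta_i=O(n^{-1/2})$, we obtain $rn\bar u+W_r\ge nv_r-O(Nn^{-1/2})$. \qed

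\section{Proof of Theorem~\ref{thm:tiers}}\label{app:tiers}

When all objects are assigned, every agent envies all objects in better tiers and none in worse tiers. So $\mathcal E=n^2/2+O(nm)\sim n^2/2$ for every efficient mechanism. The claim for RSD follows.

TTC assigns the tiers one after another. The set of agents left when it reaches a tier is independent of the rankings of that tier and of its priorities. Each tier is thus a uniform random market with $m$ objects and at least $m$ agents. By Appendix~\ref{app:ttc}, there are at most $32n/\sqrt m$ short cycles in expectation. The exchange argument gives $|\mathcal J-\mathcal E/2|\le16n^2/\sqrt m=o(n^2)$.

\medskip
\emph{Construction.} Fix a large integer $\lambda$ and an integer $H$, and put $p=\lambda m$. Draw the scores once for the whole market. We define \emph{blocks} of agents recursively. A block of height $0$ is a single agent, who is its only \emph{survivor}.

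For $1\le j\le H$, a block of height $j$ consists of $p$ disjoint blocks of height $j-1$, each with $(p-m)^{j-1}$ survivors. Order the survivors of each sub-block uniformly and independently. The $k$th survivors of the $p$ sub-blocks form the block's $k$th \emph{pool}, with roles determined by their sub-blocks. Each pool is allotted its own tier, fixed in advance, and assigns it by the ticket mechanism. The $(p-m)^j$ unassigned agents are the block's survivors.

A \emph{group} consists of $m$ blocks of height $H$. Their survivors are formed into pools of size $m$ in the same way, and each of these pools assigns its own tier by serial dictatorship. A group has $mp^H$ agents and uses $p^H$ tiers. Form as many disjoint groups as possible, independently of the profile. The fewer than $mp^H$ remaining agents take the remaining objects by serial dictatorship.

\medskip
\emph{Efficiency.} A Pareto improvement moves no agent to a worse tier. Since every tier is full, it moves no agent to a better tier either. It must then improve the assignment within some tier, which contradicts the efficiency of the mechanism used there.

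\medskip
\emph{Strategy-proofness.} Fix the scores, an agent $i$ in a group, and the others' reports. Suppose she survives her block of height $j-1$. Her next pool is determined by a fresh uniform ordering. Its other members are determined by other blocks of height $j-1$, whose outcomes are independent of her report and of all draws in her own block. So the conditional distribution of her next tier and competitors does not depend on her report. Neither does her probability of being assigned in any given pool, as noted in Appendix~\ref{app:ticket}.

By induction on $j$, her probability of entering each pool with each list of competitors does not depend on her report. Her probability of receiving an object in a top segment $U$ of her ranking is thus a fixed nonnegative combination of the corresponding probabilities in single pools. The intersection of $U$ with a tier is a top segment of that tier, so truthful reporting maximizes every term. Agents outside the groups face a serial dictatorship.

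\medskip
\emph{Justified envy.} The membership of a pool is independent of the rankings and scores for its tier. Let $\bar u(\lambda,m)$ be the value of $\bar u$ for the ticket mechanism with $m$ objects. Then
\[
\bar u\le\bar u(\lambda,m)+(1-1/\lambda)^H+\lambda^Hm^{H+1}/n .
\]
The last term vanishes because $\log m/\log n\to0$. Since $m\to\infty$, Lemma~\ref{lem:upper} makes the limit superior of the other two terms as small as we like, by choosing first $\lambda$ and then $H$ large. Letting $\lambda$ and $H$ grow slowly enough with $n$ gives $\bar u\to0$. Finally, $\mathcal J\le n^2\bar R=o(n^2)$ by \eqref{eq:score}, and so $\rho\to0$. \qed

\end{document}
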